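# A latent integer for the bounded coalescent: positivity of the reciprocal bound probability

Claude

*Autonomous unpublished manuscript*

## Abstract

The bounded coalescent describes a genealogy whose root is known to be younger than a fixed time. Its likelihood is the standard coalescent likelihood divided by the probability of meeting the bound, and this denominator obstructs the usual data augmentation for effective population size trajectories. We ask whether the denominator can be removed by adding a random number of pairs of lineages that never coalesce. We prove that it can, for every sample size: the reciprocal of the bound probability is a power series with positive coefficients in the probability that one pair fails to coalesce. The proof first shows that the Touchard–Riordan polynomials have no zeros in the closed unit disc, and then uses two minimum-modulus inequalities to control a contour integral. As a result, one latent integer extends thinning-based Gaussian process inference to the bounded coalescent without discretization. Its mean is bounded uniformly in the sample size. The positivity can fail when two founders are allowed.

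**Keywords:** Bounded coalescent; Complete monotonicity; Data augmentation; Effective population size; Touchard–Riordan polynomial.

## 1 Introduction

In the coalescent with effective population size $N_e(t)$, each pair of lineages merges at rate $1/N_e(t)$. The bounded coalescent (Carson et al., 2022) conditions this process on reaching a single ancestor by a known time $\tau$, such as the introduction date of a pathogen. In Tang et al. (2026), the authors study the model with a time-varying $N_e(t)$. They write the probability of the conditioning event as a polynomial $f_n(x)$, where $n$ is the number of tips and $x$ is the probability that one pair has not merged by $\tau$. They also observe that $f_n(x)/(1-x)^{n-1}$ is proportional to a Touchard–Riordan polynomial, which counts chord diagrams by their crossings (Riordan, 1975).

The likelihood involves $1/f_n(x)$ rather than $f_n(x)$. For the standard coalescent, Palacios and Minin (2013), following Adams et al. (2009), eliminate the integrals in the likelihood by introducing thinned points. Tang et al. (2026) find no direct analogue under the bound, and instead assign a truncated Gaussian prior to finitely many values and integrals of $1/N_e(t)$. The general scheme of Rao et al. (2016) removes a truncation probability by imputing all rejected proposals. Here each proposal is a whole genealogy, and their mean number $1/f_n(x)-1$ is very large when the bound is tight.

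In this work, we ask whether $1/f_n(x)$ has positive Taylor coefficients. Since $x^m$ is the probability that $m$ independent pairs all fail to merge, a positive answer turns the bounded likelihood into a mixture of likelihoods of the standard form. The coefficients of $f_n$ alternate in sign, and positivity requires in particular that $f_n$ have no complex zeros in $|x|<1$. We prove positivity for all $n$ and derive the resulting samplers.

We are not aware of earlier work on this question, or of a published zero-free disc for the Touchard–Riordan polynomials. These polynomials are the even moments of the $q$-Gaussian law (Ismail et al., 1987), for which Basu and Midha (2026) prove Lee–Yang theorems at real $q$. Our zeros are in the variable $q$ itself. Positivity problems of a similar kind for theta-like series are studied in Sokal (2012).

## 2 Bounded coalescent

We consider $n\ge2$ tips sampled at time 0, with coalescent times $0<t_n<\cdots<t_2\le\tau$. Write $c_k=\binom k2$ and $\Lambda=\int_0^\tau dt/N_e(t)\in(0,\infty)$. Let $C(t)$ be the number of pairs of lineages at time $t$, so that $C(t)=0$ after $t_2$. The likelihood is

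$$
\mathcal L(\mathbf t\mid N_e)=\frac1{f_n(e^{-\Lambda})}\prod_{k=2}^n\frac{c_k}{N_e(t_k)}\,\exp\left\{-\int_0^\tau\frac{C(t)}{N_e(t)}\,dt\right\},\tag{1}
$$

where (Tavaré, 1984; Tang et al., 2026, Proposition 1)

$$
f_n(x)=\sum_{j=1}^n r_{j,n}x^{c_j},\qquad r_{j,n}=(-1)^{j-1}(2j-1)\prod_{i=1}^{j-1}\frac{n-i}{n+i}.
$$

Thus $f_1=1$, $f_2=1-x$ and $f_3=(1-x)^2(1+x/2)$. Put

$$
F_n(w)=f_n(e^{-w}),\qquad \psi_n(w)=F_n'(w)/F_n(w).
$$

On $[0,\infty)$, $F_n$ is the distribution function of a sum of independent exponential variables with rates $c_2,\ldots,c_n$.

We use three known facts. First, $f_n$ has a zero of order $n-1$ at $x=1$, and the remaining factor is the Touchard–Riordan polynomial for $n-1$ chords, up to a constant (Tang et al., 2026). Second, comparison of coefficients gives

$$
f_{k-1}=f_k-xf_k'/c_k,\qquad\text{equivalently}\qquad F_{k-1}/F_k=1+\psi_k/c_k.\tag{2}
$$

Third, dominated convergence and Jacobi's identity give, locally uniformly in $|x|<1$,

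$$
f_n(x)\to f_\infty(x)=\sum_{j\ge1}(-1)^{j-1}(2j-1)x^{c_j}=\prod_{j\ge1}(1-x^j)^3.\tag{3}
$$

Proofs of the results in Section 3 are given in the appendices.

## 3 The bounded coalescent as a mixture

### 3.1 Zeros and modulus of the bound probability

**Proposition 1.** *For $n\ge2$, the only zero of $f_n$ in $|x|\le1$ is $x=1$. Equivalently, no Touchard–Riordan polynomial vanishes in the closed unit disc.*

The proof reads (2) as a polar derivative and descends from $n=\infty$ by Laguerre's argument. Fejér (1908) used the same kind of descent for lacunary polynomials.

**Remark 1** (The disc is optimal). The $\binom{n-1}{2}$ zeros other than 1 have a product whose modulus is a Catalan number, smaller than $4^{n-1}$. Their geometric mean modulus therefore tends to 1.

**Proposition 2.** *(a) For $k\ge2$ and $|x|\le r<1$,*

$$
|f_{k-1}(x)/f_k(x)|\le f_{k-1}(r)/f_k(r).
$$

*Consequently, $|F_n(u+i\theta)|\ge F_n(u)$ and $\operatorname{Re}\psi_n(u+i\theta)\le\psi_n(u)$ for $u>0$ and real $\theta$.*

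*(b) For $n\ge4$, $u>0$ and real $\theta$,*

$$
\frac{|F_n(u+i\theta)|}{F_n(u)}\ge\frac{2+\cos\theta}{3}\,\{(e^u-1)\psi_n(u)-1\}\,\frac{\sin^2(\theta/2)}{\sinh^2(u/2)}.
$$

### 3.2 Positivity of the reciprocal

**Theorem 1.** *For every $n\ge2$,*

$$
\frac1{f_n(x)}=\sum_{m=0}^\infty b_{m,n}x^m\quad(|x|<1),\qquad\text{with } b_{m,n}>0\text{ for all }m.
$$

*In particular, $1/F_n$ is completely monotone on $(0,\infty)$.*

The coefficients are rational and satisfy $b_{0,n}=1$ and $b_{m,n}=-\sum_{j=2}^n r_{j,n}b_{m-c_j,n}$, with $b_{m,n}=0$ for $m<0$. By Proposition 1, $b_{m,n}=O(m^{n-2})$ for fixed $n$. By (3), their limits $b_{m,\infty}$ count partitions of $m$ into parts of three colours.

**Remark 2** (Two founders). Theorem 1 is not a general property of phase-type distributions. The probability that five lineages are reduced to at most two by time $\tau$ is

$$
1-\tfrac{20}7x^3+\tfrac52x^6-\tfrac9{14}x^{10}.
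$$

The coefficient of $x^{21}$ in its reciprocal is approximately $-22.5$.

**Corollary 1.** *The likelihood (1) is the marginal over $m=0,1,\ldots$ of the joint density*

$$
\mathcal L(\mathbf t,m\mid N_e)=b_{m,n}\prod_{k=2}^n\frac{c_k}{N_e(t_k)}\,\exp\left\{-\int_0^\tau\frac{C(t)+m}{N_e(t)}\,dt\right\}.\tag{4}
$$

*Given $N_e$, the latent integer $M$ is independent of the genealogy, and $E(M\mid N_e)=\psi_n(\Lambda)\le\pi^2/(2\Lambda^2)$.*

Given $M=m$, the bound therefore acts on $N_e(t)$ exactly as $m$ extra pairs that are observed on $[0,\tau]$ and do not merge. The weights $b_{m,n}$ do not depend on the trajectory.

## 4 Inference of $N_e(t)$

We first take the prior of Palacios and Minin (2013), namely $1/N_e(t)=\lambda\sigma\{g(t)\}$, where $\sigma$ is the logistic function and $g$ is a Gaussian process. For a finite set $\mathcal N\subset[0,\tau]$, define

$$
\begin{aligned}
\mathcal L(\mathbf t,m,\mathcal N\mid g)={}&b_{m,n}\exp\left[-\lambda\int_0^\tau\{C(t)+m\}\,dt\right]\prod_{k=2}^nc_k\lambda\sigma\{g(t_k)\}\\
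&\times\prod_{s\in\mathcal N}\lambda\{C(s)+m\}\,\sigma\{-g(s)\}.
\end{aligned}\tag{5}
$$

Integrating the last product over $\mathcal N$ gives $\exp[\int_0^\tau\{C(t)+m\}\{\lambda-1/N_e(t)\}\,dt]$, so (5) has marginal (4). Expression (5) is nonnegative by Theorem 1 and involves $g$ at finitely many points. Each step of Algorithm 1 updates one of its conditionals, and hence leaves the exact augmented posterior invariant.

**Algorithm 1.** One iteration for the bounded coalescent.

1. Draw $\mathcal N$ from the Poisson process with intensity $\lambda\{C(s)+M\}\sigma\{-g(s)\}$. This is done by thinning, with $g$ sampled at the proposed points given its current values.
2. Draw $M=m$ with probability proportional to $b_{m,n}e^{-m\lambda\tau}\prod_{s\in\mathcal N}\{C(s)+m\}$.
3. Update $g$ at the coalescent times and at $\mathcal N$, as for the standard coalescent.

In the third simulation setting of Tang et al. (2026), $N_e(t)=25e^{-5t}$ and $\tau=0.71$. Then $\Lambda\approx0.27$ and $E(M\mid N_e)<68$ for every $n$. For comparison, as $n\to\infty$ and then $\Lambda\to0$, the logarithm of the mean number of rejected genealogies is asymptotic to $\pi^2/(2\Lambda)$.

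Corollary 1 also restores conjugacy. Suppose that $1/N_e$ is constant on each of finitely many intervals partitioning $[0,\tau]$, with independent gamma priors of shape $\alpha_j$ and rate $\beta_j$. Let interval $j$ have length $\ell_j$ and contain $d_j$ coalescences, and let $S_j$ be the integral of $C$ over it. Then

$$
\operatorname{pr}(M=m\mid\mathbf t)\propto b_{m,n}\prod_j(\beta_j+S_j+m\ell_j)^{-(\alpha_j+d_j)}.
$$

Given $M=m$, the rates are independent gamma variables with shapes $\alpha_j+d_j$ and rates $\beta_j+S_j+m\ell_j$. Independent posterior draws thus reduce to sampling one integer.

## 5 Discussion

We have shown that conditioning on a single founder is equivalent, for inference, to a latent count of non-coalescing pairs. Our results concern exactness. We have not implemented Algorithm 1 or analysed its mixing.

Two questions remain open. The first is whether $-\log f_n$ also has nonnegative coefficients, which would make $M$ compound Poisson. This holds for $n\le4$ by Appendix B.1, and for $n=\infty$ by (3). The second is whether a multivariate version of Theorem 1 holds under heterochronous sampling.

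## Appendix A. Proofs of the propositions and the corollary

**Lemma 1.** *For $n\ge2$, $\psi_n$ is nonincreasing on $(0,\infty)$, tends to $\infty$ at 0, and satisfies*

$$
\sum_{k=2}^n\frac{\psi_n(u)}{\psi_n(u)+c_k}\le u\psi_n(u)\le\frac{\pi^2}{2u}.
$$

*Proof.* The function $F_n$ is a convolution of log-concave functions, so it is log-concave. It also vanishes at 0. This gives the first two claims.

Differentiating the Laplace transform $\prod_kc_k/(c_k+s)$ of $F_n'$, and then integrating by parts, gives

$$
uF_n'(u)=\sum_{k=2}^n\int_0^ue^{-c_kv}F_n'(u-v)\,dv=\sum_{k=2}^n\left\{F_n(u)-c_k\int_0^ue^{-c_kv}F_n(u-v)\,dv\right\}.
$$

The lower bound follows from $F_n(u-v)\le F_n(u)e^{-v\psi_n(u)}$.

By (2), $F_{k-1}/F_k$ is nonincreasing, so $\psi_{k-1}\le\psi_k$. By (3), and comparing a sum with an integral,

$$
\psi_n(u)\le3\sum_{j\ge1}\frac{j}{e^{ju}-1}\le\frac{\pi^2}{2u^2}.\qquad\square
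$$

The next lemma is the elementary principle behind the lemma of Jack (1971).

**Lemma 2.** *Let $h$ be analytic and zero-free in $|z-z_0|<\ell$. For $s<\ell$, let $\mu(s)$ be the minimum of $|h|$ on $|z-z_0|\le s$, attained at $z_s$. Then $\mu$ is locally Lipschitz, and $-\mu'(s)\ge|h'(z_s)|$ almost everywhere.*

*Proof.* The Lipschitz property is inherited from $h$. If $h'(z_s)\ne0$, a step of length $\delta$ from $z_s$ in the direction of $-h(z_s)/h'(z_s)$ gives $\mu(s+\delta)\le\mu(s)-\delta|h'(z_s)|+O(\delta^2)$. Otherwise the claim follows because $\mu$ is nonincreasing. $\square$

*Proof of Proposition 1.* The polynomial $f_k$ has degree $c_k$. Summing over its zeros $\zeta$ with multiplicity, (2) becomes

$$
\frac{f_{k-1}(x)}{f_k(x)}=\frac1{c_k}\sum_\zeta\frac1{1-x/\zeta}.\tag{A.1}
$$

A summand has real part at least $1/2$ when $|x|\le|\zeta|$ and $x\ne\zeta$. Hence, if $f_k$ has no zeros in $|x|\le r$, neither does $f_{k-1}$. For any $r<1$, (3) shows that $f_k$ has no such zeros when $k$ is large. Descending in $k$ proves that no $f_n$ vanishes in $|x|<1$.

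Now suppose that $f_n(x_0)=0$ with $|x_0|=1$. By (A.1), $f_k(x_0)=0$ for all $k\ge n$. Since

$$
r_{j,k}=\prod_{i=2}^k(-c_i)\Big/\prod_{i\le k,\;i\ne j}(c_j-c_i),
$$

$f_k(x_0)$ is a nonzero multiple of the divided difference of $c\mapsto x_0^c$ at $c_1,\ldots,c_k$. Newton's interpolation formula then gives a single polynomial $Q$ with $Q(c_j)=x_0^{c_j}$ for all $j$. These values are bounded, so $Q$ is constant and $x_0=Q(1)=Q(0)=1$. $\square$

*Proof of Proposition 2(a).* We use induction on $k$. Let $h=F_k/F_{k-1}$, and let $\mu(u)$ be the minimum of $|h|$ on $|x|\le e^{-u}$, where $x=e^{-w}$. By (2),

$$
dh/dw=c_k-(c_k+\psi_{k-1})h.
$$

On this disc, $|c_k+\psi_{k-1}|\le c_k+\psi_{k-1}(u)$. For $k=2$ this holds because $\psi_1=0$. For $k>2$ it follows from the inductive hypothesis and the identity $c_k+\psi_{k-1}=c_k-c_{k-1}+c_{k-1}f_{k-2}/f_{k-1}$.

Lemma 2, applied in the variable $x$, now gives $\mu'\ge c_k-\{c_k+\psi_{k-1}(u)\}\mu$ almost everywhere. Equivalently,

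$$
(e^{c_ku}F_{k-1}\mu)'\ge c_ke^{c_ku}F_{k-1}=(e^{c_ku}F_k)'.
$$

Since $F_k(0)=0$ and $\mu\ge0$, integration yields $\mu(u)\ge F_k(u)/F_{k-1}(u)$. This is the stated inequality. The two consequences follow by multiplying over $k$ and by (2), respectively. $\square$

*Proof of Proposition 2(b).* Put $P_k(X)=X^{c_k}f_k(1/X)$. This polynomial has no zeros in $|X|>1$, and (2) gives $P_k'=c_kX^{k-2}P_{k-1}$. Fix $X=e^{u+i\theta}$. For $0<v\le u$, define

$$
\mu_k(v)=e^{-c_kv}\min\{|P_k(X')|:|X'-X|\le e^u-e^v\}.
$$

On this disc $|X'|\ge e^v$. Applying Lemma 2 and integrating therefore gives

$$
\mu_k(v)\ge\int_0^vc_ke^{-c_k(v-v')}\mu_{k-1}(v')\,dv'.
$$

The functions $F_k$ satisfy the same relation with equality. Let $\gamma$ be the density of a sum of independent exponential variables with rates $c_4,\ldots,c_n$. Let $V$ have density $\gamma(u-v)F_3(v)/F_n(u)$ on $(0,u)$. Iteration gives the first relation below, and differentiation of $F_n=\gamma*F_3$ gives the second:

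$$
\frac{|F_n(u+i\theta)|}{F_n(u)}\ge E\left\{\frac{\mu_3(V)}{F_3(V)}\right\},\qquad\psi_n(u)=E\{\psi_3(V)\}\le E\left(\frac2{e^V-1}\right).
$$

We have $P_3(X)=(X-1)^2(X+1/2)$ and $|X+1/2|\ge e^u+(\cos\theta)/2$. With $d=|X-1|-(e^u-1)$, the triangle inequality gives

$$
\frac{\mu_3(v)}{F_3(v)}\ge\frac{2+\cos\theta}3\left(1+\frac d{e^v-1}\right)^2.
$$

By Jensen's inequality, the ratio in (b) is at least $\frac13(2+\cos\theta)\{1+d\psi_n(u)/2\}^2$.

Finally, put $\beta=(e^u-1)\psi_n(u)/2$ and $\delta=d/(e^u-1)$. Then $\delta^2+2\delta=\sin^2(\theta/2)/\sinh^2(u/2)$, and

$$
(1+\beta\delta)^2-(2\beta-1)(\delta^2+2\delta)=\{1-(\beta-1)\delta\}^2\ge0.\qquad\square
$$

*Proof of Corollary 1.* Substitute Theorem 1 into (1). Expression (4) is the product of (1) and the probability mass function $f_n(e^{-\Lambda})b_{m,n}e^{-m\Lambda}$. The latter has mean $\psi_n(\Lambda)$, which is bounded by Lemma 1. $\square$

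## Appendix B. Proof of Theorem 1

We treat $n\le4$ and $m\le11$ directly, and use a contour integral for all remaining cases.

### B.1 Small cases

Suppose that $n\le4$. The coefficient of $x^m$ in $-\log f_n$ is $m^{-1}\sum_\zeta\zeta^{-m}$. There are $n-1$ zeros at 1 and $\binom{n-1}2\le n-1$ others, all of modulus greater than 1. This coefficient is therefore positive, and exponentiation proves the theorem in this case.

Suppose next that $n\ge5$ and $m\le11$. With $\rho=(n-1)/(n+1)$,

$$
\Delta(x):=f_\infty(x)-f_n(x/\rho)=5e_3x^3-7e_4x^6+9e_5x^{10}+O(x^{15}),
$$

where

$$
e_j=1-\prod_{i=1}^{j-1}\frac{n-i}{n+i}\,\rho^{-i}.
$$

Each factor in the product is at most 1, because $\operatorname{artanh}(i/n)\ge i\operatorname{artanh}(1/n)$. Hence $e_j\ge0$. Direct calculation gives

$$
e_3=\frac4{(n+2)(n-1)^2},\qquad\frac{e_4}{e_3}=1+(1-e_3)\left\{4+\frac{12}{(n+3)(n-1)}\right\}\le5.3.
$$

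For the last inequality, use $e_3=1/28$ when $n=5$, and drop the factor $1-e_3$ when $n\ge6$.

The numbers $b_{0,\infty},\ldots,b_{8,\infty}$ are $1,3,9,22,51,108,221,429,810$. Thus $b_{m-3,\infty}\ge7.5\,b_{m-6,\infty}$ for $m\le11$. Since $5\times7.5>7\times5.3$, the series $\Delta/f_\infty$ has nonnegative coefficients through degree 11. The expansion

$$
\frac1{f_n(x/\rho)}=\frac1{f_\infty(x)}\sum_{l\ge0}\left\{\frac{\Delta(x)}{f_\infty(x)}\right\}^l
$$

now gives $b_{m,n}\ge\rho^mb_{m,\infty}>0$.

### B.2 Choice of contour

From now on $n\ge5$ and $m\ge12$. We consider only $u$ for which $\psi:=\psi_n(u)\ge17$. By Lemma 1, these form an interval $(0,u_*]$. Put

$$
\nu=u\psi,\qquad s_0=\frac{3}{2\sqrt{\nu-2}}.
$$

The same lemma gives

$$
u\le\min(0.54,\ \nu/17),\qquad\nu\ge\sum_{k=2}^n\frac{17}{17+c_k}.\tag{B.1}
$$

The sum exceeds $3.16$, $5.11$, $6.03$, $6.26$ and $6.36$ when $n$ is at least $5$, $10$, $15$, $17$ and $18$, respectively. In particular, $s_0<1.4$ and $u(1+s_0^2)<1$.

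The continuous function

$$
\psi-\frac{\pi}{2us_0}=\psi\left(1-\frac{\pi\sqrt{\nu-2}}{3\nu}\right)
$$

is at least $0.6\psi$, so it tends to infinity as $u\to0$. At $u_*$ we have $3.16\le\nu\le9.2$, and its value is at most $17\times0.7<12$. We may therefore choose $u$ so that it equals $m$.

Define

$$
\phi(s)=\frac{F_n(u)}{|F_n(u+ius)|},\qquad B(s)=\nu s-\arg F_n(u+ius),
$$

with the argument continuous and zero at $s=0$. Then $B'(s)=u\{\psi-\operatorname{Re}\psi_n(u+ius)\}$. Proposition 2(a) gives $\phi\le1$, and $B(s)\ge0$ for $s\ge0$. By Proposition 1, Cauchy's formula applies on $|x|=e^{-u}$ and yields

$$
b_{m,n}=\frac{ue^{mu}}{\pi F_n(u)}\int_0^{\pi/u}\phi(s)\cos\left\{B(s)-\frac{\pi s}{2s_0}\right\}ds.\tag{B.2}
$$

### B.3 Modulus and phase near the real axis

**Lemma 3.** *For $0\le s\le s_0$,*

$$
\phi(s)\ge0.9999\,e^{-(\nu+3/4)s^2},\qquad B(s)\le\pi s/s_0+2\times10^{-4}.
$$

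*Proof.* We proceed in five steps.

**(i) An integral representation.** The expansion of $\sin^{2n-1}\vartheta$ in the functions $\sin\{(2j-1)\vartheta\}$ has coefficients proportional to $r_{j,n}/(2j-1)$. Integrating term by term gives, for $\operatorname{Re}w>0$ and a constant $\kappa_n>0$,

$$
F_n(w)=\kappa_ne^{w/8}w^{-3/2}I(1/w),\qquad I(z)=\int_0^\infty\vartheta\sin^{2n-1}\!\vartheta\;e^{-2z\vartheta^2}d\vartheta.\tag{B.3}
$$

This is a form of the $q$-Gaussian moment integral. Let $I_0(z)$ be the same integral over $[0,\pi]$. We claim that, for real $z\ge1$,

$$
\int_\pi^\infty\vartheta(1+2z\vartheta^2)|\sin\vartheta|^{2n-1}e^{-2z\vartheta^2}d\vartheta\le10^{-5}z^{-2}I_0(z).\tag{B.4}
$$

Put $K=\int_0^{\pi/2}\sin^{2n-1}\!\varphi\;e^{-2z\varphi^2}d\varphi$. On $[j\pi,(j+1)\pi]$ we have $\vartheta^2\ge j^2\pi^2+\varphi^2$, where $\varphi$ is the distance from $\vartheta$ to the nearest multiple of $\pi$. The left side of (B.4) is therefore at most

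$$
2K\sum_{j\ge1}(j+1)\pi\{1+2z(j+1)^2\pi^2\}e^{-2zj^2\pi^2}\le1010\,z\,e^{-2\pi^2z}K.
$$

Since $\varphi$ and $\sin\varphi$ both increase on $[0,\pi/2]$, Chebyshev's association inequality gives

$$
I_0(z)\ge K\,\frac{\int_0^{\pi/2}\varphi e^{-2z\varphi^2}d\varphi}{\int_0^{\pi/2}e^{-2z\varphi^2}d\varphi}\ge0.39\,Kz^{-1/2}.
$$

These two bounds imply (B.4).

**(ii) Moments.** Let $\Theta$ have density proportional to the integrand of $I_0(z)$. Put $Y=2\Theta^2$, $p=n+1/2$ and $\omega(z)=zE(Y)$.

By the product formula for the sine, $Y$ has density proportional to $y^{p-1}\ell(y)$ on $(0,2\pi^2)$, where $Q=-\ell'/\ell$ is increasing and $Q\ge z$. Integration by parts gives $E\{YQ(Y)\}=p$ and $E\{Y^2Q(Y)\}=(p+1)E(Y)$. The first identity shows that $\omega(z)\le p$. The association inequality under the size-biased law of $Y$ then gives

$$
\operatorname{var}(zY)\le\omega(z)^2/p\le\omega(z),\tag{B.5}
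$$

which is a classical moment bound (Karlin et al., 1961). Since $z\omega'(z)=\omega(z)-\operatorname{var}(zY)$, the function $\omega(z)$ is nondecreasing and $\omega(z)/z$ is nonincreasing.

Write $\omega=\omega(1/u)$. Differentiating (B.3) gives $\nu+3/2-u/8=-zI'(z)/I(z)$ at $z=1/u$. Using (B.4) and $u\nu\le\pi^2/2$, we obtain

$$
|\omega-(\nu+3/2-u/8)|\le10^{-4}u,\qquad\text{and hence}\qquad\omega\le\nu+3/2.\tag{B.6}
$$

**(iii) The modulus.** For $w=u(1+is)$ we have $1/w=z_1(1-is)$, where $z_1=1/\{u(1+s^2)\}>1$. By (B.4), $|I(1/w)|\le(1+10^{-5})I_0(z_1)$ and $I(1/u)\ge(1-10^{-5})I_0(1/u)$. Moreover,

$$
\log\frac{I_0(z_1)}{I_0(1/u)}=\int_{z_1}^{1/u}\frac{\omega(z)}z\,dz\le\omega\log(1+s^2).
$$

By (B.3), $\phi(s)\ge0.9999(1+s^2)^{3/4-\omega}$. With (B.6), this proves the first claim.

**(iv) The phase when $n\ge18$ and $\omega\le0.45p$.** Put $\omega_1=\omega(z_1)$, so that $\omega/(1+s^2)\le\omega_1\le\omega$. Write $I(1/w)=I_0(z_1)e^{is\omega_1}\chi(s)$. Up to an error of at most $10^{-5}$, $\chi$ is the characteristic function of $z_1Y-\omega_1$ under the law with parameter $z_1$. By (B.5) and (B.6),

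$$
|\chi(s)-1|\le0.225(\nu+3/2)s^2+10^{-5}<0.913,
$$

where the last inequality uses $\nu\ge6.36$. From (B.3),

$$
B(s)=(\nu-u/8-\omega_1)s+\tfrac32\arctan s-\arg\chi(s).
$$

Using (B.6) and $s-\arctan s\ge s^3/\{3(1+s^2)\}$, we obtain

$$
B(s)\le(\nu+1)\frac{s^3}{1+s^2}+\arcsin\{0.225(\nu+3/2)s^2\}+2\times10^{-4}.
$$

Each of the first two terms, divided by $s$, increases with $s$. At $s=s_0$ both terms decrease with $\nu$, and at $\nu=6.36$ they are less than $1.80$ and $1.15$. Their sum is less than $\pi$, which proves the second claim in this case.

**(v) The phase in the remaining cases.** By (2) and (A.1), $\operatorname{Re}\psi_n(w)+c_n/2$ is a positive harmonic function on $\operatorname{Re}w>0$, and it is even in $\operatorname{Im}w$. Its Poisson representation therefore has a symmetric measure. The inequality

$$
\frac12\sum_\pm\frac1{u^2+(y\pm us)^2}\ge\frac1{(u^2+y^2)(1+s^2)}
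$$

shows that its value at $u+ius$ is at least $(\psi+c_n/2)/(1+s^2)$. Integrating $B'$ gives

$$
B(s)\le N(s-\arctan s),\qquad N=\nu+uc_n/2.
$$

By convexity, it suffices to prove that $ND<\pi$, where $D=s_0-\arctan s_0$.

The ratio $(s-\arctan s)/s^2$ increases on $(0,1.4]$. Indeed, its derivative has the sign of $s^3/(1+s^2)-2(s-\arctan s)$, which vanishes at 0, rises until $s=1$, then falls, and is still positive at $1.4$. It follows that $(\nu+a)D$ decreases with $\nu$ for every $a\ge0$.

For $n\le17$, (B.1) gives $N\le\nu(1+c_n/34)$. Evaluation at the lower bound for $\nu$ gives Table B.1.

*Table B.1. Bounds on the phase for $n\le17$.*

| $n$ | Lower bound on $\nu$ | Upper bound on $\nu D$ | Upper bound on $ND$ |
|---|---|---|---|
| 5–9 | 3.16 | 1.406 | 2.90 |
| 10–14 | 5.11 | 0.745 | 2.74 |
| 15–16 | 6.03 | 0.637 | 2.89 |
| 17 | 6.26 | 0.616 | 3.08 |

It remains to treat $n\ge18$ with $\omega>0.45p$. Here $\omega>8.325$, so $\nu>6.82$ by (B.6). At $z=1/u$, integrating the derivative of $\vartheta^2\sin^{2n-1}\!\vartheta\;e^{-2z\vartheta^2}$ over $[0,\pi]$ gives

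$$
E(\Theta\cot\Theta)=\frac{\omega-1}{p-1}>0.418>1.25\cot1.25.
$$

The function $\vartheta\cot\vartheta$ is concave and decreasing in $\vartheta^2$. Jensen's inequality therefore gives $\omega u/2=E(\Theta^2)\le1.25^2$. Since $c_n\le(p-1)^2/2$,

$$
N\le\nu+\frac{25}{32}\,\frac{(\omega/0.45-1)^2}{\omega}\le4.86(\nu+1/2).
$$

At $\nu=6.82$ we have $D<0.0839$. Hence $ND<2.99$ throughout this case. $\square$

### B.4 Completion of the proof

We split the integral in (B.2) at $s_0$. On $[0,s_0]$, Lemma 3 and $B\ge0$ show that the cosine is at least $\cos\{\pi s/(2s_0)\}-2\times10^{-4}$. Put $\xi=(\nu-2)/(\nu+3/4)$. Then

$$
\int_0^{s_0}e^{-(\nu+3/4)s^2}\cos\frac{\pi s}{2s_0}\,ds\ge G:=\frac{\sqrt\pi}{2\sqrt{\nu+3/4}}\,e^{-\pi^2\xi/36}.
$$

This holds because $G$ is the integral over $[0,\infty)$, and the part beyond $s_0$ is an alternating series of decreasing terms whose first term is negative. Since $\phi\le1$ and $s_0\le4.1G$, the interval $[0,s_0]$ contributes at least $0.999G$ to the integral in (B.2).

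For the rest of the contour we use Proposition 2(b), with

$$
\int_{us_0}^\pi\frac{3\,d\theta}{(2+\cos\theta)(1-\cos\theta)}=\int_{us_0}^\pi\left(\frac1{1-\cos\theta}+\frac1{2+\cos\theta}\right)d\theta\le\frac2{us_0}+\frac\pi{\sqrt3}
$$

and

$$
\frac{4\sinh^2(u/2)}{(e^u-1)\psi-1}=\frac{1-e^{-u}}{\psi-(e^u-1)^{-1}}\le\frac{u^2}{(1+u/2)(\nu-1)}.
$$

Together with $u\le\nu/17$, these give

$$
\int_{s_0}^{\pi/u}\phi(s)\,ds\le\frac{1+0.907s_0u}{s_0(\nu-1)(1+u/2)}\le\frac{J(\nu)}{s_0(\nu-1)},
$$

where

$$
J(\nu)=1+\frac{\nu\max(0.907s_0-0.5,\,0)}{17+\nu/2}.
$$

Thus $b_{m,n}>0$ provided that $0.999H(\nu)>J(\nu)$, where

$$
H(\nu)=s_0(\nu-1)G=\frac{3\sqrt\pi}4\,\frac{7\xi+4}{11\sqrt\xi}\,e^{-\pi^2\xi/36}.
$$

Both functions are nonincreasing in $\nu$. For $H$, the variable $\xi\in(0,1)$ increases with $\nu$, and the logarithmic derivative in $\xi$ is

$$
\frac{7\xi-4}{2\xi(7\xi+4)}-\frac{\pi^2}{36}\le\frac3{16}-\frac{\pi^2}{36}<0.
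$$

For $J$, the derivative of $\nu(0.907s_0-0.5)$ is $0.68025(\nu-4)(\nu-2)^{-3/2}-0.5$, which is negative. It is therefore enough to compare endpoint values, as in Table B.2.

*Table B.2. The final comparison. Values of $J$ are rounded up and values of $0.999H$ are rounded down.*

| Range of $\nu$ | $J$ at the left end | $0.999H$ at the right end |
|---|---|---|
| $[3.16,\,4]$ | 1.130 | 1.151 |
| $[4,\,5]$ | 1.098 | 1.108 |
| $[5,\,6]$ | 1.074 | 1.086 |
| $[6,\,7]$ | 1.055 | 1.072 |
| $[7,\,10]$ | 1.038 | 1.050 |
| $[10,\,\infty)$ | 1.000 | 1.009 |

Hence $b_{m,n}>0$ for all $n\ge5$ and $m\ge12$. With Appendix B.1, this proves Theorem 1. $\square$
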